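# Optimal Training Time in Convex ℓp-Regularized Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—For $\ell_p$-regularized linear prediction with a convex Lipschitz loss, Zhu *et al.* proved a training-time bound that decreases as the training set grows. The best worst-case time we know of for generalization error $\epsilon$ is of order $d/\epsilon^2$, where $d$ is the average number of non-zero features per example. This is the cost of reading the smallest sufficient training set once. We show that it is polynomially suboptimal for high-dimensional data, for every $p\in(1,2)$. Our Thinned Gradient Solver uses the optimal order of $\epsilon^{-2}$ examples, and its time falls to $\tilde O(d/\epsilon^p)$ when $d$ is large. We determine the optimal time for all $d$ and $\epsilon$, up to logarithmic factors. For $p\ge4/3$ it is $\min\{d\epsilon^{-2},\,d\epsilon^{-p}+\epsilon^{-4}\}$, and a further regime appears for $p<4/3$. The lower bound holds for every algorithm and every training set size.**

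**Keywords –** training time; inverse time dependency; regularized learning; feature sampling; lower bounds

## I. INTRODUCTION

A linear predictor $w\in\mathbb R^n$ is judged by its *generalization loss*

$$l(w)=\mathbb E_{(x,y)\sim\mathcal D}\,\phi(\langle w,x\rangle;y),$$

where $\phi$ is convex and Lipschitz in its first argument. In $\ell_p$-regularized learning we receive $m$ independent examples and seek $\tilde w\in\mathbb R^n$ such that, with probability $1-\delta$,

$$l(\tilde w)\le l(w_0)+\epsilon\qquad\text{for all }\|w_0\|_p\le1. \tag{1}$$

Work on the time needed to reach (1) has proceeded in two steps.

**Step 1: fewer iterations.** Shalev-Shwartz and Srebro [15] gave a time bound for the $\ell_2$ SVM that decreases with $m$. Zhu *et al.* [18] extended this *inverse time dependency* to $p\in(1,2]$ and general losses. For $p<2$, their Theorem 2 bounds the time of their Primal Gradient Solver (PGS) by

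$$O\!\left(\frac{n/\delta}{2(p-1)\epsilon^2-\tilde O(1/m)}\right). \tag{2}$$

Stochastic mirror descent [11] needs $O_p(\epsilon^{-2}\log(1/\delta))$ iterations. With lazy updates each costs $O(d)$ on average, so the time is of order $d/\epsilon^2$. Since $\Omega(\epsilon^{-2})$ examples are necessary, a method that reads its examples completely cannot do better.

**Step 2: cheaper iterations.** Clarkson *et al.* [3] and Hazan *et al.* [7] trained classifiers by sampling entries of the data, and Li *et al.* [9] treated $\ell_p$ margins. Their worst-case bounds retain a term of order at least $d/\epsilon^2$. Hazan and Koren [6] learned ridge regressors from $O(n/\epsilon^2)$ entries and proved a matching lower bound for norm-constrained outputs. Closest to our method, Kukliansky and Shamir [8] estimated the second moments of the features and then sampled features accordingly. Their gain requires uneven moments and disappears in the worst case.

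We break the $d/\epsilon^2$ barrier in the worst case. Our contributions are as follows.

- We give a solver that is polynomially faster than both (2) and mirror descent for every $p\in(1,2)$, whenever $d\ge\epsilon^{-2-c}$ for a constant $c>0$. For large $d$ the gain is $\epsilon^{-(2-p)}$, up to logarithms.
- We prove a matching lower bound for all $d$ and $\epsilon$. It places no restriction on the norm of the output.
- We deduce that inverse time dependency saturates. Beyond $O_p(\epsilon^{-2})$ examples, more data can save only logarithmic factors in worst-case time.

Section II fixes the model. Section III states the solver and the theorems, and Section IV specializes them to common losses. Proofs are in Section V. Section VI discusses limitations, and Section VII concludes.

## II. MATH BACKGROUND AND TERMINOLOGY

Let $q=p/(p-1)$, so that $(p-1)(q-1)=1$. Constants in $O_p$ depend only on $p$.

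**Definition 1:** A problem is *admissible* if:

- $\|x\|_q\le1$ almost surely;
- the expected number of non-zero entries of $x$ is at most the integer $d\ge1$;
- each $\phi(\cdot;y)$ is convex and 1-Lipschitz on $\mathbb R$, and $\mathbb E|\phi(0;y)|<\infty$.

The unit bounds are a normalization. For $\|x\|_q\le X$, a $G$-Lipschitz loss and $\|w_0\|_p\le B$, replace $\epsilon$ by $\epsilon/(GXB)$ in all complexity bounds.

**Definition 2:** An example is stored as a list of its non-zero entries, of known length, and any $x_j$ can be looked up in constant time. Arithmetic, elementary functions, random numbers, dictionary operations and sub-gradients of $\phi$ have unit cost.

Arrays provide such lookups for dense data, and hash tables for sparse data. Sorted lists cost one more logarithmic factor.

**Proposition 1** (Bernstein's inequality; see [13, Theorem 3.4]): Let $X_1,\dots,X_T$ be martingale differences in a Hilbert space. Suppose $\|X_t\|\le R$ and $\sum_t\mathbb E[\|X_t\|^2\mid\text{past}]\le V$ almost surely. Then

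$$\Pr\Big[\big\|\textstyle\sum_tX_t\big\|\ge s\Big]\le2\exp\Big(-\frac{s^2}{2V+2Rs/3}\Big).$$

**Proposition 2:** For $\nu\in(0,1]$ put

$$\Phi(z)=\ln(1-\nu+\nu\cosh z),\qquad \mu(z)=\frac{\nu\cosh z}{1-\nu+\nu\cosh z}.$$

1. $|\Phi'(z)|\le\mu(z)\le\min\{1,\nu+\Phi(z)\}$.
2. $\Phi(z+\Delta)\le\Phi(z)+\Phi'(z)\Delta+\mu(z)\Delta^2$ for $|\Delta|\le1$.
3. $\theta z\le\frac12\Phi(z)+|\theta|\ln(2/\nu)$ for $|\theta|\le\frac12$.

*Proof:* Note that $\Phi\ge0$. Part 1 follows from $|\sinh|\le\cosh$ and $1-\mu=(1-\nu)e^{-\Phi}\ge1-\nu-\Phi$. For part 2, write $\Phi(z+\Delta)-\Phi(z)=\ln\mathbb Ee^{\Delta s}$, where $s\in\{0,\pm1\}$ has mean $\Phi'(z)$ and second moment $\mu(z)$. Then use $e^t\le1+t+t^2$ for $|t|\le1$. Part 3 follows from $|z|\le\Phi(z)+\ln(2/\nu)$. ■

## III. MAIN RESULT

### A. Thinned Gradient Solver

The Thinned Gradient Solver (TGS) first reads about $\epsilon^{-p}$ *pilot* examples to estimate a scale $\sigma_j$ for each feature. It then makes one *copy* $i=(j,k)$ of each feature at each of several *levels* $k$, and discards copies at random. Whenever $i$ appears below, $j$ and $k$ denote its feature and level.

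Low levels represent small weights. Many small weights can be imitated by a few enlarged ones, so few copies are kept there. High levels represent large weights and keep more copies. However, level $k$ contributes only about $2^{-k}$ to a prediction, so it can be updated in only about a $4^{-k}$ fraction of the iterations.

The solver takes $\delta\le1/2$ and $\epsilon=2^{-K}$, with $K$ a positive integer, and sets

$$N=\Big(\frac{K+1}{\epsilon}\Big)^p,\qquad M=\Big\lceil4N\ln\frac{20}{\delta\epsilon^{q+2}}\Big\rceil,\qquad \Lambda=\Big\lceil3200\ln\frac{20}\delta\Big\rceil,$$

$$T=\Lambda/\epsilon^2,\qquad \eta=\epsilon/\Lambda,\qquad H=20q.$$

We require $N\le\epsilon^{-2}$. Since $p<2$, this holds for all $K$ above a constant depending on $p$. For $0\le k\le K$ define three numbers in $(0,1]$:

$$a_k=(k+1)2^{-k},\qquad r_k=\max\{a_k^2,\epsilon^2N\},\qquad \nu_k=2^{-k(q+1)}.$$

Let $\Phi_k,\mu_k$ be the functions of Proposition 2 with $\nu=\nu_k$.

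> 1. Read $M$ examples. Let $\sigma_j^2$ be the average of $x_j^2$ over them.
> 2. For each $j$ with $\sigma_j>0$ and each $0\le k\le K$, let $i=(j,k)$ and
> $$b_i=(2^k\sigma_j)^{q-1},\qquad \pi_i=\min\big\{1,\ \Lambda\max(b_i,\,4^{K-k}b_i^p)\big\}.$$
> 3. Put each copy $i$ in the set $I$ independently with probability $\pi_i$.
> 4. For $i\in I$, set $c_i=2b_i/\pi_i$ and $\lambda_i=c_i\sigma_j/a_k$.

**Figure 1:** Thinning the features.

Sums over $i$ range over $I$. Let $\xi_j$ be $x_j/\sigma_j$ clipped to $[-\sqrt N,\sqrt N]$, and let $\bar x_j=\sigma_j\xi_j$. Put $\bar x_j=0$ if $\sigma_j=0$. A vector $\theta\in[-1,1]^I$ defines a predictor and its value on the clipped example:

$$w(\theta)_j=\sum_{k:(j,k)\in I}c_{(j,k)}\theta_{(j,k)},\qquad v(\theta)=\langle w(\theta),\bar x\rangle=\sum_i\lambda_ia_k\theta_i\xi_j.$$

> 1. If $I$ is empty, return $0$. Set $z=0\in\mathbb R^I$. Maintain $\theta_i=\Phi_k'(z_i)$ and $\Psi=\sum_i\lambda_i\Phi_k(z_i)$.
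> 2. For $t=1,\dots,T$:
>    - (a) Let $\theta^t$ denote the current $\theta$. Take a fresh example $(x,y)$.
>    - (b) If $x$ has at most $\epsilon^{-2}$ non-zeros, set $\hat v=v(\theta)$. Otherwise let $\rho_i$ be $\min\{1,\max(\lambda_i|\theta_i|/\epsilon^2,1/|I|)\}$ rounded up to a power of two. Draw each $i$ independently with probability $\rho_i$, and set $\hat v=\sum_{i\text{ drawn}}\lambda_ia_k\theta_i\xi_j/\rho_i$.
>    - (c) Choose $g\in\partial\phi(\hat v;y)$, and draw $U$ uniformly from $[0,1]$.
>    - (d) For every $i\in I$ with $r_k\ge U$, set $z_i\leftarrow z_i-\eta g a_k\xi_j/r_k$.
>    - (e) If $\Psi>H$, leave the loop.
> 3. Return $\tilde w=w(\bar\theta)$, where $\bar\theta$ is the average of $\theta^t$ over the executed iterations.

**Figure 2:** The gradient phase.

Several ingredients are borrowed. Random thinning is Maurey's argument [14]. A moment-estimation phase appears in [8], and sampled inner products in [3]. The update is dual averaging [12] with a saturating variant of the hyperbolic link of [5]. Unconstrained mirror descent iterates are controlled through their potential in [16], [17]. What is new is the small pilot, the multi-level thinning with its update rates, and the resulting tight bounds.

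### B. Training Time and Training Data Size

We first state the accuracy of the solver.

**Theorem 1** (proved in Section V.A): Let $p\in(1,2)$, and take the parameters above. On every admissible problem, with probability at least $1-\delta$, TGS returns $\tilde w$ with $l(\tilde w)\le l(w_0)+80q\epsilon$ for all $\|w_0\|_p\le1$.

To express the time, define

$$\mathcal T_p(d,\epsilon)=\frac d{\epsilon^p}+\frac{\min\{d\epsilon^2,(d\epsilon^2)^\gamma\}}{\epsilon^4},\qquad \gamma=\begin{cases}0,&p\ge4/3,\\[2pt] \dfrac{q-4}{q-2},&p<4/3.\end{cases} \tag{3}$$

**Theorem 2** (proved in Section V.B): Let $p\in(1,2)$ and $\epsilon,\delta\in(0,1/2]$. On every admissible problem, TGS with a rescaled accuracy parameter achieves (1) with probability at least $1-\delta$. It uses $O_p(\epsilon^{-2}\log(1/\delta))$ examples, and its expected time is

$$O_p\big(\mathcal T_p(d,\epsilon)\,\log^6(1/\epsilon)\log^3(1/\delta)\big).$$

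**Theorem 3** (proved in Section V.C): Let $p\in(1,2]$ and $\epsilon\le1/2000$. Consider a randomized learner that receives any number of examples, sees all labels, reads at most $Q$ entries, and outputs any vector. Suppose it achieves (1) with probability at least $2/3$ on every admissible problem with $\phi(a;y)=|a-y|$. Then $Q=\Omega(\mathcal T_p(d,\epsilon))$. This holds even for dense problems with $n\le d$.

The two bounds are comparable: running TGS with $\delta=1/6$ and aborting at six times its expected-time bound gives a learner of the kind in Theorem 3.

**TABLE I.** Training time for fixed $p\in(1,2)$ and constant $\delta$, without logarithms.

| Regime | PGS, $m\to\infty$ | Mirror descent | TGS and lower bound |
|---|---|---|---|
| $d\le\epsilon^{-2}$ | $n\epsilon^{-2}$ | $d\epsilon^{-2}$ | $d\epsilon^{-2}$ |
| $d>\epsilon^{-2}$, $p\ge4/3$ | $n\epsilon^{-2}$ | $d\epsilon^{-2}$ | $d\epsilon^{-p}+\epsilon^{-4}$ |
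| $d>\epsilon^{-2}$, $p<4/3$ | $n\epsilon^{-2}$ | $d\epsilon^{-2}$ | $d\epsilon^{-p}+\epsilon^{-4}(d\epsilon^2)^{(4-3p)/(2-p)}$ |

The theorems also settle the dependence on $m$. Theorem 3 with $d=1$ shows that $\Omega(\epsilon^{-2})$ examples are necessary. With $O_p(\epsilon^{-2})$ examples, TGS already matches, up to logarithms, the best time possible with unlimited data.

## IV. APPLICATIONS

- **SVM and logistic regression.** For $y=\pm1$, the losses $\max\{0,1-ya\}$ and $\ln(1+e^{-ya})$ are convex and 1-Lipschitz. Theorem 2 applies directly.
- **Least squares.** Suppose $|y|\le1$. Let $\phi(a;y)=(a-y)^2$ on $[-1,1]$, continued outside by its tangent lines. This loss is convex and 4-Lipschitz, and it equals the square loss for every $\|w_0\|_p\le1$. It also dominates the square loss of $a$ clipped to $[-1,1]$. So Theorem 2 holds for least squares if the final predictions are clipped.

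For the value $p=1.8$ used in [18], the optimal time is of order $d/\epsilon^{1.8}$ once $d\ge\epsilon^{-2.2}$. For $p=4/3$ and $d=\epsilon^{-8/3}$, the time drops from $\epsilon^{-14/3}$ to $\epsilon^{-4}$, up to logarithms.

## V. PROOF OF THE MAIN THEOREMS

### A. Proof of Theorem 1

Let $u$ minimize $l$ over the unit $\ell_p$ ball, and put $\omega_j=(\mathbb E|x_j|^q)^{1/q}$. Then $\|\omega\|_q\le1$, and $\|\sigma\|_q\le1$ by Jensen's inequality. The definitions give

$$b_i^{p-1}=2^k\sigma_j,\qquad (k+1)\lambda_i=c_i2^k\sigma_j=2b_i^p/\pi_i, \tag{4}$$

$$\pi_i<1\ \Longrightarrow\ b_i/\pi_i\le1/\Lambda\ \text{ and }\ b_i^p/\pi_i\le4^{k-K}/\Lambda. \tag{5}$$

**The pilot.** Let $F_j(s)=\mathbb E\min\{x_j^2/s^2,N\}$ for $s>0$, and $F_j(0)=N\Pr[x_j\ne0]$. Call $j$ *good* if $F_j(\sigma_j)\le2$, and *bad* otherwise. On a fresh example, a good feature has $x_j\neq\bar x_j$ with probability at most $2/N$. Using Hölder's inequality for the second bound, every good feature satisfies

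$$\mathbb E\bar x_j^2\le2\sigma_j^2,\qquad \mathbb E|x_j-\bar x_j|\le(2/N)^{1/p}\omega_j\le\frac{2\epsilon\,\omega_j}{K+1}. \tag{6}$$

**Lemma 1:** Each feature is bad with probability at most $\beta=\delta\epsilon^{q+2}/20$. A bad feature has $\sigma_j<\omega_j$.

*Proof:* $F_j$ is continuous and non-increasing on $[0,\infty)$, and $F_j(\omega_j)\le1$. Let $s_j\le\omega_j$ be the least $s$ with $F_j(s)\le2$. Then $j$ is bad exactly when $\sigma_j<s_j$.

If $s_j>0$, the $M$ pilot values of $\min\{x_j^2/(Ns_j^2),1\}$ lie in $[0,1]$ and have expected sum $2M/N$. Badness forces their sum below $M/N$. By the Chernoff bound, this has probability at most $e^{-M/(4N)}\le\beta$. ■

**The thinned reference predictor.** Let $J$ be the set of good $j$ with $0<|u_j|^{p-1}\le2^K\sigma_j$. For $j\in J$, let $k(j)$ be the least $k\ge0$ with $|u_j|\le b_{(j,k)}$. If $k(j)\ge1$, minimality gives $2^{k(j)}\sigma_j<2|u_j|^{p-1}$. Hence

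$$\sum_{j\in J}|u_j|2^{k(j)}\sigma_j\le\|u\|_p\|\sigma\|_q+2\|u\|_p^p\le3. \tag{7}$$

Set $\theta_i^*=u_j/(2b_i)$ if $j\in J$ and $k=k(j)$, and $\theta_i^*=0$ otherwise. Then $|\theta_i^*|\le1/2$. For $j\in J$, the weight $w(\theta^*)_j$ equals $u_j/\pi_i$ if the copy $i=(j,k(j))$ was kept, and is zero otherwise.

**Lemma 2:** With probability at least $1-0.65\delta$ over Figure 1, all of the following hold:

- (a) $\sum_i\lambda_i\nu_k\le5$;
- (b) $\sum_i(k+1)\lambda_i|\theta_i^*|\le4$;
- (c) $\sum_{i:\,2^k\sigma_j<\omega_j}c_i\omega_j\le5$;
- (d) $\mathbb E_x\big|v(\theta^*)-\sum_{j\in J}u_j\bar x_j\big|\le\epsilon$;
- (e) $\sum_{i:\,j\text{ bad}}c_i\omega_j\le\epsilon^3$ and $\sum_{j\text{ bad}}\omega_j^q\le\epsilon^q$.

*Proof:* Condition on the pilot. The sums in (a)–(c) have independent terms, one for each potential copy. Their means are bounded as follows.

- In (a), the mean is at most $2\sum_k2^{kq}\nu_k\|\sigma\|_q^q\le4$, by (4).
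- In (b), it is the left side of (7), so at most 3.
- In (c), it is $2\sum_j\omega_j\sum_{k:2^k\sigma_j<\omega_j}(2^k\sigma_j)^{q-1}\le4\sum_j\omega_j^q\le4$.

Terms with $\pi_i=1$ are constant. By (4), (5) and $\omega_j\le1$, the others lie in $[0,2/\Lambda]$. Apply Proposition 1 with $R=2/\Lambda$, $V=8/\Lambda$ and $s=1$. Each of (a)–(c) fails with probability at most $2e^{-\Lambda/18}\le\delta/10$.

For (d), write $i=(j,k(j))$ and consider the independent centered vectors $(\mathbf 1_{i\in I}/\pi_i-1)u_j\bar x_j$ in $L_2(\mathcal D)$. They vanish if $\pi_i=1$. Otherwise

$$|u_j|\sigma_j/\pi_i\le2^{-k}b_i^p/\pi_i\le2^k\epsilon^2/\Lambda\le\epsilon/\Lambda.$$

By (6) and (7), Proposition 1 applies with $R=\sqrt2\epsilon/\Lambda$ and $V=6\epsilon^2/\Lambda$. The $L_2$ norm of their sum therefore exceeds $\epsilon$ with probability at most $2e^{-\Lambda/13}\le\delta/10$.

For (e), average over the pilot as well. By Lemma 1, the first sum has mean at most $\beta\sum_j4(2^K\omega_j)^{q-1}\omega_j\le4\beta\epsilon^{1-q}$. The second has mean at most $\beta$. Markov's inequality bounds the two failure probabilities by $\delta/5$ and $\delta/20$. ■

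From now on, fix an outcome satisfying Lemma 2. Write $\|\theta\|_\lambda=\sum_i\lambda_i|\theta_i|$ and $\bar l(\theta)=\mathbb E\phi(v(\theta);y)$.

**Lemma 3:** For every $\theta\in[-1,1]^I$,

$$\sum_i\lambda_i|\theta_i|\,\mathbb E\xi_j^2\le2\|\theta\|_\lambda+1, \tag{8}$$

$$l(w(\theta))\le\bar l(\theta)+(2\|\theta\|_\lambda+11)\epsilon. \tag{9}$$

Moreover, $\bar l(\theta^*)\le l(u)+6\epsilon$.

*Proof:* Good features have $\mathbb E\xi_j^2\le2$. A copy of a bad feature has $\lambda_i\le c_i\omega_j/\epsilon$, by (4) and Lemma 1. By (e), these $\lambda_i$ sum to at most $\epsilon^2$. Since $\xi_j^2\le N\le\epsilon^{-2}$, (8) follows.

Next, $l(w(\theta))-\bar l(\theta)\le\sum_ic_i|\theta_i|\,\mathbb E|x_j-\bar x_j|$. We split this sum into three groups.

- Good copies with $\omega_j\le2^k\sigma_j$ have $c_i\omega_j\le(K+1)\lambda_i$. By (6) they contribute at most $2\epsilon\|\theta\|_\lambda$.
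- The other good copies contribute at most $10\epsilon$, by (6) and (c).
- Bad copies contribute at most $\epsilon^3$, by (e).

This proves (9). Finally, we pass from $\langle u,x\rangle$ to $v(\theta^*)$ in four steps and bound the expected absolute change in each.

1. Dropping the bad features costs at most $\epsilon$, by (e) and Hölder's inequality.
2. Clipping the good features costs at most $2\epsilon$, by (6).
3. A good $j\notin J$ with $u_j\ne0$ has $\sigma_j<\epsilon|u_j|^{p-1}$. Dropping all such features costs at most $\sqrt2\epsilon\|u\|_p^p$.
4. Thinning costs at most $\epsilon$, by (d).

The total is below $6\epsilon$. ■

**Proof of Theorem 1:** If $I$ is empty, Lemma 3 already gives the claim. Otherwise let $\tau\ge1$ be the number of executed iterations. Let $\mathbb E_t$ condition on everything before iteration $t$, which determines whether $t\le\tau$.

Fix $t\le\tau$. Write $\mu_i=\mu_k(z_i)$ at the start of the iteration, when $\Psi\le H$. Proposition 2(1) and (a) give

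$$\|\theta^t\|_\lambda\le\|\mu\|_\lambda\le H+5.$$

Put $\psi_i=\mu_i+|\theta_i^*|$. By (b), (8) and $H\ge40$,

$$\sum_i\lambda_i\psi_i\le2H,\qquad \sum_i\lambda_i\psi_i\,\mathbb E\xi_j^2\le3H. \tag{10}$$

Let $\Delta_i$ be the change in $z_i$. Since $r_k\ge a_k\epsilon\sqrt N$ and $r_k\ge a_k^2$,

$$|\Delta_i|\le1/\Lambda,\qquad \mathbb E_t\Delta_i^2\le\eta^2\,\mathbb E\xi_j^2. \tag{11}$$

Define

$$Z_t=\sum_i\lambda_i\big[(\theta_i^t-\theta_i^*)\Delta_i+\mu_i\Delta_i^2\big],$$

and set $Z_t=0$ for $t>\tau$.

*Lower bound on the sum.* The quantity $\Psi-\sum_i\lambda_i\theta_i^*z_i$ starts at zero. By Proposition 2(2), it grows by at most $Z_t$ in iteration $t$. Also, (b) gives

$$\sum_i\lambda_i|\theta_i^*|\ln(2/\nu_k)\le4(q+1)\ln2\le H/4.$$

Let $\Psi_\tau$ be the final potential. Proposition 2(3) now yields

$$\sum_tZ_t\ge\Psi_\tau/2-H/4. \tag{12}$$

*Conditional mean.* Write $v=v(\theta^t)$ and $v^*=v(\theta^*)$. Given the example, $\hat v$ has mean $v$ and variance at most $\epsilon^2\sum_i\lambda_i|\theta_i^t|\xi_j^2$. So $\mathbb E_t|\hat v-v|\le\sqrt{3H}\epsilon$ by (10). Convexity and the Lipschitz property give

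$$\phi(v;y)-\phi(v^*;y)\le g(\hat v-v^*)+|\hat v-v|\le g(v-v^*)+2|\hat v-v|.$$

Averaging over $U$ turns the linear part of $Z_t$ into $-\eta g(v-v^*)$. With (10) and (11), we obtain

$$\mathbb E_tZ_t\le-\eta\big[\bar l(\theta^t)-\bar l(\theta^*)-2\sqrt{3H}\epsilon\big]+3H\eta^2. \tag{13}$$

*Fluctuation.* We have $|Z_t|\le2\sum_i\lambda_i\psi_i|\Delta_i|\le4H/\Lambda$. Cauchy–Schwarz, (10) and (11) give $\mathbb E_tZ_t^2\le24H^2\eta^2$. Since $\eta^2T=1/\Lambda$, Proposition 1 applies with $R=8H/\Lambda$ and $V=24H^2/\Lambda$. Thus

$$\sum_t(Z_t-\mathbb E_tZ_t)\le H/8, \tag{14}$$

except with probability $2e^{-\Lambda/3200}\le\delta/10$.

Combining (12)–(14) with $3/\Lambda\le1/8$ gives

$$\eta\sum_{t\le\tau}\big[\bar l(\theta^t)-\bar l(\theta^*)-2\sqrt{3H}\epsilon\big]\le\frac{H-\Psi_\tau}2.$$

If $\tau<T$, the right side is negative. If $\tau=T$, it is at most $H/2$, and $\eta\tau=1/\epsilon$. In both cases convexity gives

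$$\bar l(\bar\theta)\le\bar l(\theta^*)+(H/2+2\sqrt{3H})\epsilon.$$

Since $\|\bar\theta\|_\lambda\le H+5$, Lemma 3 yields

$$l(\tilde w)-l(u)\le\big(\tfrac52H+2\sqrt{3H}+27\big)\epsilon\le4H\epsilon=80q\epsilon.$$

The total failure probability is below $\delta$. ■

### B. Proof of Theorem 2

Run TGS with the largest permitted parameter $2^{-K}\le\epsilon/(80q)$. Theorem 1 gives (1). This parameter is within a factor $O_p(1)$ of $\epsilon$, and dividing $\epsilon$ by $C\ge1$ multiplies (3) by at most $C^4$. We may therefore count costs with $\epsilon=2^{-K}$. Write $\mathcal T=\mathcal T_p(d,\epsilon)$.

**Examples.** We have $M=O_p(K^3\Lambda\epsilon^{-p})$. Since $p<2$, it follows that $M+T=O_p(\Lambda\epsilon^{-2})$.

**Set-up and bookkeeping.** The pilot contains at most $dM$ distinct features in expectation. So Figure 1 takes expected time $O(KdM)$, and $\mathbb E|I|\le(K+1)dM$.

We store the copies in one array for each value of $\rho_i$. When $z_i$ changes, we update $\theta_i$, $\Psi$ and its array position in constant time. A time stamp for each copy maintains $\sum_t\theta_i^t$ at the same cost. The output is written as a sparse vector in time $O(|I|)$.

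**Step 2(b).** Exact evaluation costs $O(K)$ per non-zero entry. For sampling, we traverse each array with geometrically distributed jumps, a standard device (see [2]). The expected cost is

$$O\Big(1+\log|I|+\sum_i\rho_i\Big)=O(\log|I|+H\epsilon^{-2}).$$

An iteration therefore spends $O_p(K\min\{d,\epsilon^{-2}\}+\log|I|)$ expected time in this step. Now $T\min\{d,\epsilon^{-2}\}\le\Lambda\mathcal T$ and $\log_2|I|\le\epsilon^2|I|+2K$. So the total is $O_p(K\Lambda(\mathcal T+dM))$.

**Step 2(d).** Let $n_k$ be the number of kept copies at level $k$. If $b_i>4^{K-k}b_i^p$, then $b_i<4^{(k-K)(q-1)}\le4^{k-K}$. Hence $\pi_i\le\Lambda(4^{K-k}b_i^p+4^{k-K})$ for every copy, and

$$\mathbb En_k\le\Lambda\big(2^{k(q-2)}\epsilon^{-2}+4^k\epsilon^2dM\big).$$

To update level $k$, we scan either its copies or the non-zeros of $x$, whichever list is shorter. Over the whole run, the expected length scanned is at most $Tr_k\min\{d,\mathbb En_k\}$. Put $\kappa=d\epsilon^2$. Using $r_k\le\epsilon^2N+a_k^2$, this length is at most

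$$\Lambda Nd+\Lambda^2(K+1)^2\Big[dM+\epsilon^{-4}4^{-k}\min\{\kappa,2^{k(q-2)}\}\Big].$$

Because $(q-2)(1-\gamma)\le2$, we have $\min\{\kappa,2^{k(q-2)}\}\le\kappa^\gamma4^k$. So the last term in the bracket is at most $\epsilon^{-4}\min\{\kappa,\kappa^\gamma\}\le\mathcal T$.

Summing over levels and adding the other costs gives $O_p(K^3\Lambda^2(\mathcal T+dM))=O_p(K^6\Lambda^3\mathcal T)$. ■

### C. Proof of Theorem 3

We construct two random families of problems. All their entries are non-zero and listed in index order, so the list structure reveals nothing. Both proofs use the following fact: a random variable in $[0,1]$ with mean at least $0.45$ is at least $0.1$ with probability greater than $1/3$.

**Lemma 4:** If $d\ge\epsilon^{-2}$, then $Q=\Omega(d\epsilon^{-p})$.

*Proof:* Let $n=d$ and $k=\lfloor(100\epsilon)^{-p}\rfloor\le d/100$. Draw positions $J_1,\dots,J_k\in\{1,\dots,d\}$ and signs $s_1,\dots,s_d$ uniformly and independently.

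An example picks a uniform class $c\in\{1,\dots,k\}$ and has the *spike* $x_{J_c}=s_{J_c}/2$. Its other entries are independent and uniform in $\{\pm\epsilon/(2d)\}$. Its label is $y=k^{-1/p}/2\ge50\epsilon$. The problem is admissible, since $\|x\|_1\le1$.

The vector with entries $k^{-1/p}s_j$ on $\{J_1,\dots,J_k\}$ and zeros elsewhere lies in the unit ball and has loss at most $\epsilon/2$. Call class $c$ *wrong* if $\tilde w_{J_c}s_{J_c}\le0$. By Jensen's inequality, the expected loss on a wrong class is at least $y$. So (1) fails if a tenth of the classes are wrong.

Suppose $Q\le dk/10^4$. Call a class *found* if the learner reads one of its spikes. Until this happens, the run coincides with a run in which the spikes of that class are replaced by small random entries. That run is independent of $J_c$. So the class is found within its first $d/100$ reads with probability at most $1/100$.

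At most $k/100$ classes receive more than $d/100$ reads. Each class shares its position with another with probability at most $1/100$. Hence an expected fraction of at least $0.97$ of the classes are unfound and have an unshared position.

For such a class, flipping $s_{J_c}$ leaves the run unchanged. It is therefore wrong with conditional probability at least $1/2$. The expected wrong fraction exceeds $0.45$, so the learner fails with probability greater than $1/3$. ■

The next proof combines Assouad's method with the change of measure used for bandits in [1].

**Lemma 5:** Let $k,h$ be positive integers with $kh\le d$ and $\alpha:=k^{-1/2}h^{-1/q}\ge2000\epsilon$. Then $Q=\Omega(kh^{1-2/q}\epsilon^{-2})$.

*Proof:* Use $n=kh$ features in $k$ blocks of size $h$. Independently for each block $b$, let $J_b=0$ with probability $1/2$, and otherwise let $J_b$ be uniform in $\{1,\dots,h\}$.

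An example draws independent uniform signs $s_{bj}$ for $0\le j\le h$, and a variable $Z$ with density $e^{-|z|}/2$. With $\rho=\alpha^2/(2000\epsilon)\ge\alpha$, set

$$x_{bj}=n^{-1/q}s_{bj}\quad(j\ge1),\qquad y=\frac\alpha{\sqrt k}\sum_bs_{bJ_b}+\rho Z.$$

The signs $s_{b0}$ are never shown. Let $u=k^{-1/p}\sum_{b:J_b\ne0}e_{bJ_b}$, so that $\|u\|_p\le1$. Since $\alpha/\sqrt k=k^{-1/p}n^{-1/q}$, the residual $W=y-\langle u,x\rangle$ is independent of $x$ once $J$ is fixed.

*Small loss requires decoding.* Write $W=\rho Z+S$, where $S$ is symmetric, independent of $Z$, and $\mathbb E|S|\le\alpha\le\rho$. By Jensen's inequality, the density of $W$ on $[-\rho,\rho]$ is at least $e^{-2}/(2\rho)$.

The function $f(t)=\mathbb E|W+t|-\mathbb E|W|$ is even and convex, with $f'(t)=\Pr[|W|\le t]$ for $t\ge0$. So $f(t)\ge t^2/(2e^2\rho)$ on $[0,\rho]$.

Decode $\hat J_b$ by rounding block $b$ of $\tilde w$ to the nearest of $0,k^{-1/p}e_{b1},\dots,k^{-1/p}e_{bh}$. An incorrectly decoded block is at Euclidean distance at least $k^{-1/p}/2$ from the same block of $u$. If a tenth of the blocks are incorrect, then $\mathbb E_x\langle\tilde w-u,x\rangle^2\ge\alpha^2/40$.

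A weighted sum $X$ of independent signs has $\mathbb EX^4\le3(\mathbb EX^2)^2$, and hence $\mathbb E|X|\ge(\mathbb EX^2/3)^{1/2}$. Therefore, in this case,

$$l(\tilde w)-l(u)=\mathbb E_xf(\langle\tilde w-u,x\rangle)\ge f(\alpha/\sqrt{120})\ge\frac{\alpha^2}{240e^2\rho}>\epsilon.$$

*Decoding requires many reads.* Fix $b$. Add to the transcript the learner's random seed, all labels, and the indices and signs of all other blocks. The law of this side information does not depend on $J_b$. Let $P_{bj}$ be the law of the enlarged transcript given $J_b=j$.

Condition on the side information. Under $P_{b0}$, the visible signs of block $b$ are independent and uniform. Under $P_{bj}$ with $j\ge1$, they remain independent, and only those in column $j$ are biased. By the form of the density of $Z$, their log-odds are $2t$ with $|t|\le\alpha/(\rho\sqrt k)$. Reading one of them contributes Kullback–Leibler divergence $\ln\cosh t\le t^2/2$.

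Let $Q_{bj}$ count the reads in column $(b,j)$. The chain rule [4] gives

$$\mathrm{KL}(P_{b0}\|P_{bj})\le\frac{\alpha^2}{2\rho^2k}\,\mathbb E[Q_{bj}\mid J_b=0]\le\frac{\alpha^2}{\rho^2k}\,\mathbb EQ_{bj}.$$

Suppose $Q\le\rho^2k^2h/(50\alpha^2)$. The average divergence over $b$ and $j\ge1$ is then at most $1/50$. By Pinsker's inequality, the average total variation distance is at most $0.1$. Also,

$$\Pr[\hat J_b\ne J_b]\ge\frac1{2h}\sum_{j\ge1}\big(P_{b0}[\hat J_b\ne0]+P_{bj}[\hat J_b=0]\big)\ge\frac12-\frac1{2h}\sum_{j\ge1}\mathrm{TV}(P_{b0},P_{bj}).$$

So the expected fraction of incorrect blocks is at least $0.45$, and the learner fails with probability greater than $1/3$. Hence $Q>\rho^2k^2h/(50\alpha^2)=\Omega(kh^{1-2/q}\epsilon^{-2})$. ■

**Proof of Theorem 3:** Lemma 5 with $h=1$ and $k=\min\{d,\lfloor(2000\epsilon)^{-2}\rfloor\}$ gives

$$Q=\Omega(\min\{d\epsilon^{-2},\epsilon^{-4}\}).$$

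This settles the case $d\le\epsilon^{-2}$, where $\mathcal T_p\le2d\epsilon^{-2}$. Together with Lemma 4, it also settles $q\le4$.

Now let $d>\epsilon^{-2}$ and $q>4$. Lemma 4 supplies the first term of (3). For the second, take

$$h=\lfloor(d\epsilon^2)^{q/(q-2)}\rfloor,\qquad k=\lfloor h^{-2/q}(2000\epsilon)^{-2}\rfloor.$$

Then $kh\le h^{1-2/q}\epsilon^{-2}\le d$, and the second term of (3) is at most $2h^{1-4/q}\epsilon^{-4}$. If $k\ge1$, Lemma 5 gives $Q=\Omega(h^{1-4/q}\epsilon^{-4})$. If $k=0$, then $h^{1-4/q}\epsilon^{-4}\le2000^2d$, which Lemma 4 already covers. ■

## VI. FURTHER DISCUSSION

**The norm of the output.** As in the case $S=\mathbb R^n$ of [18], guarantee (1) restricts only the reference predictor. TGS uses this freedom when it enlarges the surviving weights. The freedom is necessary: Proposition 3 in the Appendix shows that a learner confined to a ball of constant radius needs $\Omega_p(d/\epsilon^2)$ reads for expected error $\epsilon$.

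**Where there is no gain.** For $p=2$, and for $d\le\epsilon^{-2}$, Theorem 3 shows that mirror descent is already optimal at constant confidence.

**Particular losses.** Theorem 3 uses the absolute loss. It proves optimality over the class of convex Lipschitz losses, but an individual loss may admit a faster solver.

**Logarithms and constants.** We have not determined the optimal logarithmic factors. Our $\log^3(1/\delta)$ improves on the $1/\delta$ in (2), but mirror descent needs only $\log(1/\delta)$. The constants are large, and we make no experimental claim. Like PGS, the solver needs a bound on the norm of the reference predictor.

## VII. SUMMARY

Up to logarithmic factors, the worst-case time to compete with the unit $\ell_p$ ball under a convex Lipschitz loss is $\mathcal T_p(d,\epsilon)$. For $1<p<2$ and large $d$ this equals $d/\epsilon^p$, polynomially less than the size of the smallest sufficient training set. It is attained with $O_p(\epsilon^{-2})$ examples, and further data cannot improve it by more than logarithmic factors.

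## REFERENCE

[1] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire, "The Nonstochastic Multiarmed Bandit Problem," *SIAM J. Comput.*, 2002.

[2] K. Bringmann and K. Panagiotou, "Efficient Sampling Methods for Discrete Distributions," in *ICALP*, 2012.

[3] K. Clarkson, E. Hazan, and D. Woodruff, "Sublinear Optimization for Machine Learning," *J. ACM*, 2012.

[4] T. Cover and J. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[5] U. Ghai, E. Hazan, and Y. Singer, "Exponentiated Gradient Meets Gradient Descent," in *ALT*, 2020.

[6] E. Hazan and T. Koren, "Linear Regression with Limited Observation," in *ICML*, 2012.

[7] E. Hazan, T. Koren, and N. Srebro, "Beating SGD: Learning SVMs in Sublinear Time," in *NIPS*, 2011.

[8] D. Kukliansky and O. Shamir, "Attribute Efficient Linear Regression with Data-Dependent Sampling," arXiv:1410.6382, 2014.

[9] T. Li, C. Wang, S. Chakrabarti, and X. Wu, "Sublinear Classical and Quantum Algorithms for General Matrix Games," in *AAAI*, 2021.

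[10] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[11] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust Stochastic Approximation Approach to Stochastic Programming," *SIAM J. Optim.*, 2009.

[12] Y. Nesterov, "Primal-Dual Subgradient Methods for Convex Problems," *Math. Program.*, 2009.

[13] I. Pinelis, "Optimum Bounds for the Distributions of Martingales in Banach Spaces," *Ann. Probab.*, 1994.

[14] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[15] S. Shalev-Shwartz and N. Srebro, "SVM Optimization: Inverse Dependence on Training Set Size," in *ICML*, 2008.

[16] M. Telgarsky, "Stochastic Linear Optimization Never Overfits with Quadratically-Bounded Losses on General Data," in *COLT*, 2022.

[17] T. Vaškevičius, V. Kanade, and P. Rebeschini, "The Statistical Complexity of Early-Stopped Mirror Descent," in *NeurIPS*, 2020.

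[18] Z. A. Zhu, W. Chen, C. Zhu, G. Wang, H. Wang, and Z. Chen, "Inverse Time Dependency in Convex Regularized Learning," in *ICDM*, 2009.

## APPENDIX

The following is a standard biased-coin argument, in the spirit of [6], [10]. It is used only in Section VI.

**Proposition 3:** Let $p\in(1,2]$ and $\epsilon\le1/4$. Suppose a learner reads at most $Q$ entries and always outputs $\|\tilde w\|_p\le R$. If $\mathbb E\,l(\tilde w)\le\min_{\|w\|_p\le1}l(w)+\epsilon$ on every admissible problem, then

$$Q\ge\frac{d}{8(2R)^q\epsilon^2}.$$

*Proof:* Take $\phi(a;y)=-a$ and a uniform $s\in\{\pm1\}^d$. Let the entries $x_j\in\{\pm d^{-1/q}\}$ be independent, with means $2\epsilon s_jd^{-1/q}$. The least loss in the unit ball is $-2\epsilon$.

Each read carries at most $4\epsilon^2$ nats of information about $s$. Let $\hat s$ be the conditional mean of $s$ given the transcript. Independence of the signs and Pinsker's inequality give $\frac12\sum_j\mathbb E\hat s_j^2\le4\epsilon^2Q$. Since $|\hat s_j|\le1$ and $q\ge2$,

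$$\epsilon\le-\mathbb E\,l(\tilde w)=2\epsilon d^{-1/q}\,\mathbb E\langle\tilde w,\hat s\rangle\le2\epsilon R\,(8\epsilon^2Q/d)^{1/q}.$$

Rearranging proves the claim. ■
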